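# Maximin Share Guarantees with Almost Exponentially Small Loss via Limited Equal Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximin share (MMS) fairness for non-negative additive valuations when each indivisible good may have up to $k$ users, who split it equally. The best previous guarantee for an arbitrary number of agents loses a $1/k$ fraction of the MMS. We show that the optimal loss is $\exp(-k^{1+o(1)})$. (1) For all sufficiently large $k$, we give a randomized algorithm that loses at most a fraction $\exp(-\Omega(k/(\ln k\ln\ln k)))$, for any number of agents and goods. (2) We construct instances with two types of agents in which a loss of $\exp(-O(k))$ is unavoidable. Hence the smallest sharing limit that guarantees $(1-\varepsilon)$-MMS is $(\ln(1/\varepsilon))^{1+o(1)}$. (3) For integer valuations of total value at most $U$, we show that the smallest sharing limit that guarantees the existence of an *exact* MMS allocation is $(\ln U)^{1+o(1)}$. The positive results extend to every generous cost-sharing model.

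## 1 Introduction

A central question in the fair allocation of indivisible goods is how much value can be promised to every agent. The standard benchmark is the *maximin share* (MMS) of Budish [6]. It is the value an agent secures by dividing the goods into one bundle per agent and taking the worst bundle.

This benchmark cannot always be met [16, 12]. For additive valuations, a $7/9$ fraction is always achievable [15], while a fraction above $20/21$ need not be [10]. These results assume that every good has a single owner.

Many resources, such as instruments and servers, can serve a small group. Salavcova, Černý and Biswas [19] model this by allowing each good to have at most $k$ users, at a cost. In their *equal-share* model, each of $\ell$ users obtains a $1/\ell$ fraction of her value for the good, so sharing creates no extra supply. They prove that $(1-1/k)$-MMS is always achievable, and that exact MMS is achievable when the number of agents $n$ is even and $k\ge n/2$. They ask how large $k$ has to be for fairness. Wong, Luan and Biswas [22] later showed that exact MMS can fail whenever $k\le\sqrt n-1$.

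The known guarantees thus use large groups: about $1/\varepsilon$ users per good for a loss of $\varepsilon$, and half of the population for no loss. This raises the following question:

> *How quickly does the unavoidable loss in fairness vanish as the sharing limit grows?*

We show that it vanishes almost exponentially fast, uniformly in the number of agents. For non-negative additive valuations and equal-share costs, our contributions are the following.

1. In Section 5, we prove that for all sufficiently large $k$, every instance has a $(1-\delta_k)$-MMS allocation, where
$$\delta_k:=\exp\left(-\frac{k}{700\ln k\,\ln\ln k}\right).$$
The guarantee also holds for the larger *truncated proportional share* (TPS). The allocation is computed in expected time polynomial in the input size and $1/\delta_k$ (Theorem 1).

2. In Section 6, we prove that a loss of $e^{-(6+o(1))k}$ is unavoidable for MMS (Theorem 2). For TPS, the exponent in $\delta_k$ is optimal up to a factor $O((\ln\ln k)^3)$ (Proposition 2).

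3. In Section 7, we consider integer valuations of total value at most $U$. Exact MMS allocations always exist for some $k=O(\ln U\ln\ln U\ln\ln\ln U)$, and $k=\Omega(\ln U)$ is necessary (Theorem 3). In particular, if $U$ is polynomial in $n$, then $(\ln n)^{1+o(1)}$ users per good suffice.

The main idea is that shared goods can act as money. If the numbers of users are chosen well, shares of different goods combine to pay any small amount almost exactly. The agents can then cancel the errors of a rough allocation by paying one another. Payments lose value when agents disagree about the goods, but disagreement also creates gains from trade, and we arrange for the gains to be larger.

## 2 Related Work

Exact MMS can be restored by duplicating goods [1, 3], which corresponds to cost-free sharing, or by dividing a few goods in arbitrary proportions [20]. Cost-sensitive sharing was introduced in [19]. Besides their impossibility result, Wong et al. [22] obtain exact MMS for pairwise sharing at cost at most $1/3$, and for three agents under equal-share costs. To our knowledge, the $1/k$ rate of [19] has not been improved for arbitrary $n$. Without sharing, the optimal loss tends to zero as $n$ grows [17], but it is $\Omega(1/\log n)$ [11].

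Several of our tools come from earlier work. That disagreement permits more than proportional shares goes back to Dubins and Spanier [9]. Our rounding step follows Shmoys and Tardos [21] and Budish et al. [7]. Fourier analysis was applied to signed harmonic sums by Bettin, Molteni and Sanna [4]. A result of Benatar and Nishry, presented in [14], approximates fixed targets by such sums with error $\exp(-k^{1/3-o(1)})$ using denominators up to $k$. Our subset-sum lemma allows arbitrary real numerators of comparable size. Its divisibility argument is adapted from Liu and Sawhney [18], who build on Croot [8] and Bloom [5].

Our MMS counterexample follows the matrix constructions of [16, 12] and especially [22]. From the last we take the use of separated scales to force mixed differences to vanish. Our quantitative bound comes from using only six scales.

## 3 Preliminaries

Let $N$ be a set of $n$ agents and $M$ a finite set of goods. Each agent $i$ has a non-negative additive valuation $v_i$, which we also view as a vector in $\mathbb R^M$. Her maximin share is
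$$\operatorname{MMS}_i:=\max_{(S_1,\dots,S_n)}\ \min_j v_i(S_j),$$
where the maximum is over partitions of $M$. Her *truncated proportional share* $\operatorname{TPS}_i$ [2] is the largest $t\ge0$ such that $\sum_g\min\{v_i(g),t\}\ge nt$.

For every set $S$ of fewer than $n$ goods,
$$\operatorname{MMS}_i\le\operatorname{TPS}_i\le\frac{v_i(M\setminus S)}{n-|S|}.\tag{1}$$
For the first inequality, truncate all values at $\operatorname{MMS}_i$. Each bundle of an optimal partition remains worth at least $\operatorname{MMS}_i$. For the second, each good in $S$ contributes at most $t$ to the truncated sum.

We also use expander graphs. There is an absolute integer constant $d$ with the following property. For every $n\ge2$, one can construct in polynomial time a loopless multigraph $H$ on $N$, of maximum degree at most $d$, in which at least $\min\{|S|,n-|S|\}$ edges leave each $S\subseteq N$. To obtain it, take the bounded-degree expander of [13] on $\lceil\sqrt n\rceil^2$ vertices. Merge disjoint pairs of vertices until $n$ remain, delete loops, and repeat each edge a constant number of times.

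## 4 Problem Formulation

We use the model of [19].

**Definition 1.** A *$k$-sharing allocation* $A$ assigns to each good $g$ a set of users $N_g(A)\subseteq N$ with $1\le|N_g(A)|\le k$. Given costs $c_g(\ell)\in[0,1]$ with $c_g(1)=0$, agent $i$ has utility
$$u_i(A)=\sum_{g:\ i\in N_g(A)}\bigl(1-c_g(|N_g(A)|)\bigr)v_i(g).$$
The allocation is *$\alpha$-MMS* if $u_i(A)\ge\alpha\operatorname{MMS}_i$ for all $i$.

The costs are *equal-share* if $c_g(\ell)=1-1/\ell$. *Generous* cost models satisfy $c_g(\ell)\le1-1/\ell$, so every guarantee for equal-share costs holds for them too. Costs are equal-share unless stated otherwise.

We think of a good with $\ell_g$ users as consisting of $\ell_g$ *slots*, each worth $v_i(g)/\ell_g$ to agent $i$. All slots must be assigned, and no agent may hold two slots of the same good.

**Definition 2.** An instance is *normalized* if $n>k$, and $v_i(M)=n$ and $v_i(g)\le1$ for all $i$ and $g$. For such an instance, the *average valuation* and the *disagreement* of agent $i$ are
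$$\bar v:=\frac1n\sum_jv_j,\qquad \sigma_i:=\frac1{n^2}\sum_j\|v_i-v_j\|_1.$$

Note that $\bar v(M)=n$, that $0\le\bar v(g)\le1$, and that $\|v_i-\bar v\|_1\le n\sigma_i$.

## 5 Approximate MMS under Equal Sharing

Algorithm 1 runs in two phases. Phase 1 removes large goods, as in [19]. Phase 2 places a reserve of slots, called a *purse*, on each edge of $H$. It allocates all other slots with an error of $O(1/k)$ per agent, and then divides the purses so as to cancel these errors.

---

**Algorithm 1: Share-and-Settle**

**Phase 1.** Start with $N'=N$ and $M'=M$.

1. While $|N'|>k$ and some $i\in N'$ and $g\in M'$ satisfy $v_i(g)\ge v_i(M')/|N'|$, give $g$ to $i$ alone and remove both.
2. If $|N'|\le k$ or $M'=\emptyset$, let all remaining agents share all remaining goods, and stop.
3. Restrict to $(N',M')$ and scale each valuation to total value $|N'|$.

**Phase 2.**

4. Compute a fractional allocation that rewards disagreement (Lemma 1).
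5. Fix the number of users of each good and create the purses (Lemmas 3 and 4).
6. Allocate the slots outside the purses (Lemmas 5 and 6).
7. Route the rounding errors through $H$ and divide each purse accordingly (Proposition 1).

---

If Step 3 is reached, then $M'\neq\emptyset$ and $v_i(g)<v_i(M')/|N'|$ for all remaining $i$ and $g$. The scaling is therefore well defined and produces a normalized instance. Until Theorem 1, we work with this instance and write $N,M,n$ for its data.

The parameters are
$$K=\lfloor k/2\rfloor,\qquad \Lambda=3200d,\qquad s=\left\lfloor\frac K{10\Lambda}\right\rfloor,\qquad B=\left\lceil\frac{\Lambda n}K\right\rceil,$$
$$Q=5\ln K,\qquad R=5\ln Q,\qquad P=\frac K{QR},\qquad \eta=\frac1{\lfloor e^{P/12}\rfloor}.$$
Throughout this section, $k$ exceeds a sufficiently large absolute constant. We have $n\ge2K$ and $B\le2\Lambda n/K$. Also $\ln(1/\eta)\sim k/(600\ln k\ln\ln k)$. Consequently,
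$$Bs\le n/5,\qquad 17B\le n/5,\qquad 2d\eta\le\delta_k\le\sqrt\eta.\tag{2}$$

### 5.1 Surplus from Disagreement

**Lemma 1.** *There are vectors $x_i\in[\frac1{2n},\frac3{2n}]^M$ such that $\sum_ix_i(g)=1$ for every $g$, and $v_i\cdot x_i=1+\sigma_i/8$ for every $i$.*

*Proof.* For $i<j$, let $S=\{g:v_i(g)>v_j(g)\}$ and define the trade
$$\tau_{ij}=\mathbf 1_S-\frac{v_i(S)+v_j(S)}{2n}\mathbf 1_M,\qquad \tau_{ji}=-\tau_{ij}.$$
Its entries lie in $[-1,1]$. Since $v_i(M)=v_j(M)=n$,
$$v_i\cdot\tau_{ij}=v_j\cdot\tau_{ji}=\frac{v_i(S)-v_j(S)}2=\frac{\|v_i-v_j\|_1}4.$$
The vectors $x_i=\frac1n\mathbf 1_M+\frac1{2n^2}\sum_{j\ne i}\tau_{ij}$ have the required properties. ∎

### 5.2 Constructing the Purses

The next lemma is the source of the precision. Its proof is in Appendix A.

**Lemma 2.** *For any $a_1,\dots,a_s\in[1/2,1]$, there are integers $\ell_1,\dots,\ell_s\in(K/8,K]$ and a list of subsets of $[s]$ with the following property. Every real number within $1/(2K)$ of $\frac12\sum_ha_h/\ell_h$ is within $2\eta$ of $\sum_{h\in S}a_h/\ell_h$ for some listed $S$. The integers and the list can be found in expected time polynomial in the input size and $1/\eta$.*

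Lemma 2 needs goods of comparable value. We show that there are always enough of them, and we add further goods to widen the range of payable amounts.

**Lemma 3.** *There are integers $\ell_g\in(K/8,K]$ for $g\in M$, disjoint blocks $G_1,\dots,G_B\subseteq M$, and numbers $\mu_1,\dots,\mu_B$ such that, for every $b$:*

1. *$\bar v(G_b)\le s+17$ and $0\le\mu_b\le\sum_{g\in G_b}\bar v(g)/\ell_g$;*
2. *for every $f\in[-8/K,8/K]$, some $S\subseteq G_b$ satisfies $\left|\sum_{g\in S}\bar v(g)/\ell_g-(\mu_b+f)\right|\le2\eta$.*

*Proof.* All values in this proof are measured by $\bar v$. Sort the goods in non-increasing order and cut the list into consecutive windows of $Bs$ goods, numbered from $0$. Let $a_j$ be the first value in window $j$, with $a_j=0$ if that window is empty. Take the first $j$ with $a_{j+1}\ge a_j/2$, and write $a=a_j$.

For $h\le j$ we have $a_h\le2^{-h}$. Windows $0,\dots,j$ therefore have total value at most $2Bs\le2n/5$, and the later goods have total value at least $3n/5$. In particular, $a>0$ and window $j$ is full. Its values lie in $[a/2,a]$, and all later values are at most $a$.

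Split window $j$ into $B$ *fine parts* of $s$ goods each. Choose their numbers $\ell_g$ by applying Lemma 2 to the values $\bar v(g)/a$ in each part. Set $\ell_g=K$ for every other good. From the goods after window $j$, greedily form $B$ disjoint *coarse parts*, each of value in $[16,17]$. This is possible by (2).

Each block consists of one fine part and one coarse part. Let $\mu_b$ be $8/K$ plus half the sum of $\bar v(g)/\ell_g$ over the fine part. Property 1 follows.

For Property 2, the numbers $\bar v(g)/K$ in the coarse part are each at most $a/K$ and sum to at least $16/K$. Some initial segment of them, possibly empty, therefore sums to within $a/(2K)$ of $f+8/K$. By Lemma 2, scaled by $a$, the fine part supplies the rest of $\mu_b+f$ with error at most $2a\eta\le2\eta$. ∎

We now assign a block to each edge of $H$. The *purse* of the edge consists of one slot of every good in that block. Let $t_g$ be the number of purses containing a slot of $g$. Let $D_i$ be the union of the blocks assigned to edges at $i$.

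**Lemma 4.** *The blocks can be assigned so that edges with a common endpoint receive different blocks and, for all $g$ and $i$,*
$$t_g\le\frac K{1500},\qquad \bar v(D_i)\le\frac K{16000},\qquad \sum_{g\in D_i}|v_i(g)-\bar v(g)|\le\frac{K\sigma_i}{400}.\tag{3}$$

*Proof.* Call $G_b$ *unsuitable* for $i$ if $\sum_{g\in G_b}|v_i(g)-\bar v(g)|>8n\sigma_i/B$. Since $\|v_i-\bar v\|_1\le n\sigma_i$, at most $B/8$ blocks are unsuitable for $i$.

Process the edges one at a time. For the current edge, exclude:

- blocks unsuitable for an endpoint, of which there are at most $B/4$;
- blocks already used at an endpoint, of which there are at most $2d\le B/4$;
- blocks already used $\lceil K/1600\rceil$ times, of which there are at most $(dn/2)/(K/1600)\le B/4$.

Some block remains, and we assign it to the edge.

At the end, $t_g\le\lceil K/1600\rceil$ and $\bar v(D_i)\le d(s+17)\le K/32000+17d$. For large $K$, these give the first two bounds. The third sum is at most $8dn\sigma_i/B\le K\sigma_i/400$. ∎

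Orient the edges arbitrarily. For an edge with block $G_b$, credit $\mu_b$ to its head and $\sum_{g\in G_b}\bar v(g)/\ell_g-\mu_b$ to its tail. Let $\pi_i$ be the total credit of agent $i$. This is the $\bar v$-value she is meant to draw from her purses if no payments are needed. We have
$$0\le\pi_i\le\frac8K\bar v(D_i)\le\frac1{2000},\qquad \sum_i\pi_i=\sum_g\frac{t_g}{\ell_g}\bar v(g).\tag{4}$$

### 5.3 Allocating the Remaining Slots

Agent $i$ may receive goods in $D_i$ only through her purses, since she could otherwise get two slots of one good. We adjust the allocation of Lemma 1 to respect this.

**Lemma 5.** *There are vectors $y_i\in\mathbb R^M$ such that:*

1. *$y_i(g)=0$ for $g\in D_i$, and $|y_i(g)-x_i(g)|\le\frac1{40n}$ for $g\notin D_i$;*
2. *$0\le y_i(g)\le1/\ell_g$ and $\sum_iy_i(g)=1-t_g/\ell_g$ for every $g$;*
3. *$\bar v\cdot y_i+\pi_i=\bar v\cdot x_i$ for every $i$.*

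*Proof.* The edges using a given block form a matching, so exactly $2t_g$ agents have $g\in D_i$. Define
$$\Delta_g=\frac1{n-2t_g}\left(\sum_{i:\ g\in D_i}x_i(g)-\frac{t_g}{\ell_g}\right).$$
Both terms in the parentheses lie in $[0,8t_g/K]$, and $n-2t_g\ge n/2$. By (3), $|\Delta_g|\le1/(90n)$.

Let $y_i'(g)=0$ for $g\in D_i$, and let $y_i'(g)=x_i(g)+\Delta_g$ otherwise. Then $\sum_iy'_i(g)=1-t_g/\ell_g$. Put
$$\rho_i:=\bar v\cdot x_i-\bar v\cdot y_i'-\pi_i=\left(\sum_{g\in D_i}\bar v(g)x_i(g)-\pi_i\right)-\sum_{g\notin D_i}\bar v(g)\Delta_g.$$
By (4), $\sum_i\rho_i=0$. Since $x_i(g)\le1/K$, both terms in these parentheses lie in $[0,1/2000]$. Hence $|\rho_i|\le1/2000+1/90\le1/80$.

Let $F$ be the set of goods outside all blocks. By (2), $\bar v(F)\ge n/2$, and $\Delta_g=0$ on $F$. Set
$$y_i=y_i'+\frac{\rho_i}{\bar v(F)}\mathbf 1_F.$$
This gives Properties 1 and 3 and preserves $\sum_i y_i'(g)$ for every $g$. Finally, Property 1 implies $0\le y_i(g)\le2/n\le1/K\le1/\ell_g$. ∎

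Next we round $y$ by the standard method of [21, 7].

**Lemma 6.** *There is a matrix $Z\in\{0,1\}^{N\times M}$ with $\sum_iZ_{ig}=\ell_g-t_g$ for every $g$, and $Z_{ig}=0$ for $g\in D_i$, such that the errors*
$$E_i:=\sum_g\frac{v_i(g)}{\ell_g}Z_{ig}-v_i\cdot y_i$$
*satisfy $|E_i|\le8/K$ and $\sum_iE_i\ge0$.*

*Proof.* Let $z_{ig}=\ell_gy_i(g)\in[0,1]$. For each agent $i$, order the goods by non-increasing weight $v_i(g)/\ell_g$. Consider the polytope of real matrices $Z$ such that:

- $0\le Z_{ig}\le\lceil z_{ig}\rceil$;
- the column sums are $\ell_g-t_g$;
- each prefix sum of row $i$, in her order, lies between the floor and the ceiling of the same prefix sum of $z$.

The columns form one laminar family and the row prefixes form another. The system is therefore totally unimodular and the polytope is integral. It contains $z$, so a vertex of maximum total weight satisfies $\sum_iE_i\ge0$.

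Every prefix sum of row $i$ of $Z-z$ has absolute value at most $1$. By summation by parts, $|E_i|$ is at most the largest weight in that row, which is at most $8/K$. ∎

### 5.4 Settling the Errors

**Proposition 1.** *Every normalized instance with $k$ sufficiently large has an allocation $A$ in which each good has more than $K/8$ and at most $K$ users, and*
$$u_i(A)\ge1+\frac{\sigma_i}{16}-\delta_k\qquad\text{for every }i.$$

*Proof.* Since $\sum_iE_i\ge0$, we can decrease the positive errors to obtain numbers $E_i'\le E_i$ with $|E_i'|\le8/K$ and $\sum_iE_i'=0$. For every $S\subseteq N$,
$$\left|\sum_{i\in S}E_i'\right|\le\frac8K\min\{|S|,n-|S|\}.$$
By the expansion of $H$ and the max-flow min-cut theorem, there is a signed flow $(f_e)$ on the oriented edges with $|f_e|\le8/K$ and net outflow $E_i'$ at each agent $i$.

For an edge $e$ with block $G_b$, apply Lemma 3 with $f=f_e$. Give the purse's slots of the resulting goods to the head of $e$, and its other slots to the tail. In addition, give agent $i$ a slot of $g$ whenever $Z_{ig}=1$.

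The $t_g$ purse slots of $g$ go to distinct agents, because the corresponding edges form a matching. All of these agents have $g\in D_i$. The other $\ell_g-t_g$ slots go to distinct agents with $g\notin D_i$. Thus $g$ has exactly $\ell_g$ users.

Let $w_i(g)=1/\ell_g$ if $i$ receives $g$ from a purse, and let $w_i(g)=0$ otherwise. Agent $i$ has at most $d$ purses, so
$$\bar v\cdot w_i\ge\pi_i-E_i'-2d\eta.$$
Together with Lemma 5 and $E_i\ge E_i'$, this gives $\bar v\cdot(y_i+w_i-x_i)+E_i\ge-2d\eta$. Therefore
$$u_i(A)=v_i\cdot(y_i+w_i)+E_i\ \ge\ v_i\cdot x_i-2d\eta+(v_i-\bar v)\cdot(y_i+w_i-x_i).$$

Outside $D_i$, the entries of $y_i+w_i-x_i$ have absolute value at most $1/(40n)$. On $D_i$, they have absolute value at most $8/K$. By $\|v_i-\bar v\|_1\le n\sigma_i$ and (3), the last term above is at least
$$-\frac{\sigma_i}{40}-\frac{\sigma_i}{50}\ge-\frac{\sigma_i}{16}.$$
The claim follows from $v_i\cdot x_i=1+\sigma_i/8$ and $2d\eta\le\delta_k$. ∎

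We now return to arbitrary instances.

**Theorem 1.** *There is an absolute constant $k_0$ such that, for every $k\ge k_0$ and every instance with equal-share or generous costs, Algorithm 1 returns a $k$-sharing allocation with*
$$u_i(A)\ge(1-\delta_k)\operatorname{TPS}_i\ge(1-\delta_k)\operatorname{MMS}_i\qquad\text{for every }i.$$
*For rational valuations, its expected running time is polynomial in the input size and $1/\delta_k$.*

*Proof.* Phase 1 removes equally many agents and goods. By (1), $v_i(M')/|N'|\ge\operatorname{TPS}_i$ holds throughout. Agents served in Steps 1 and 2 therefore receive at least their TPS. By Proposition 1, every other agent receives at least $(1-\delta_k)v_i(M')/|N'|$ in her original units.

The algorithm makes $B\le n$ calls to Lemma 2, and $1/\eta\le\delta_k^{-2}$ by (2). The remaining steps are explicit computations, greedy choices, one linear program and one flow computation. ∎

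Randomness affects only the running time. For a target loss $\varepsilon$, take the least $k\ge k_0$ with $\delta_k\le\varepsilon$. This gives $k=(\ln(1/\varepsilon))^{1+o(1)}$ and expected time polynomial in the input size and $1/\varepsilon$.

## 6 Limits of Equal Sharing

### 6.1 An Exponential Lower Bound for MMS

**Theorem 2.** *For every $k\ge2$, there is an equal-share instance with $40k^4$ agents of two types in which every $k$-sharing allocation gives some agent at most $(1-\lambda_k)\operatorname{MMS}_i$, where $\lambda_k=e^{-(6+o(1))k}$. All values are positive integers, and $v_i(M)=e^{(5+o(1))k}$.*

*Proof.* **The instance.** Let $n=40k^4$. The goods are the cells $(r,c)$ of an $n\times n$ matrix. Divide the rows into classes $I_0,I_1,I_2$ and the columns into classes $J_0,J_1,J_2$, with respective sizes
$$(n_0,n_1,n_2)=(1,\ 2k+1,\ n-2k-2),\qquad (m_0,m_1,m_2)=(1,\ 10k^3,\ n-10k^3-1).$$
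We call the single good in $I_0\times J_0$ the *corner*.

Let $\psi_0\equiv1$, and let $\psi_1,\dots,\psi_4$ be the four functions
$$\bigl(n_s\mathbf 1_{I_0}(r)-\mathbf 1_{I_s}(r)\bigr)\bigl(m_t\mathbf 1_{J_0}(c)-\mathbf 1_{J_t}(c)\bigr),\qquad s,t\in\{1,2\}.$$
Each of these four sums to zero on every row and every column. Define $\xi$ on rows and $\zeta$ on columns by the following table.

| | class 0 | class 1 | class 2 |
|---|---|---|---|
| $\xi(r)$ | $-(nn_1-n_2)$ | $n$ | $-1$ |
| $\zeta(c)$ | $-(m_2-km_1)$ | $-k$ | $1$ |

Both functions sum to zero. Moreover, $nn_1-n_2\ge2kn$ and $m_2-km_1\ge n/2$.

There are $4k^2$ *column agents*, for whom $\psi_5^i(r,c)=\xi(r)$. The others are *row agents*, for whom $\psi_5^i(r,c)=\zeta(c)$. Each of $\psi_1,\dots,\psi_4,\psi_5^i$ has $\ell_1$-norm at most $2n^3$. Put $L=\operatorname{lcm}(1,\dots,k)$ and $\Gamma=3Ln^3$, and define
$$v_i=\sum_{j=0}^4\Gamma^{5-j}\psi_j+\psi_5^i.$$
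Since $2n^3/(\Gamma-1)<1/L$, all values are positive integers. A row agent values each row at $n\Gamma^5$, and a column agent values each column at $n\Gamma^5$. Thus $\operatorname{MMS}_i=n\Gamma^5$ for everyone.

**The structure of an MMS allocation.** Suppose an exact MMS allocation exists, and let $x_i(g)$ be the fraction of $g$ that agent $i$ receives. Then
$$0\le u_i-n\Gamma^5=\sum_{j=0}^5\Gamma^{5-j}y_{ij},$$
where $y_{i0}=\psi_0\cdot x_i-n$, $y_{ij}=\psi_j\cdot x_i$ for $1\le j\le4$, and $y_{i5}=\psi_5^i\cdot x_i$.

Each $y_{ij}$ is a multiple of $1/L$, and $|y_{ij}|\le2n^3$ for $j\ge1$. By the choice of $\Gamma$, the first nonzero $y_{ij}$ of any agent must be positive. Since all goods are fully allocated, $\sum_iy_{ij}=0$ for $j\le4$. Induction on $j$ gives $y_{ij}=0$ for all $i$ and all $j\le4$. It follows that $y_{i5}\ge0$.

Fix an agent, and let $X_{st}$ be the sum of her fractions over $I_s\times J_t$. With $Y_{st}=X_{st}/(n_sm_t)$, the equations for $j=1,\dots,4$ say that
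$$Y_{00}-Y_{0t}-Y_{s0}+Y_{st}=0.$$
Hence $Y_{st}$ is the sum of a term depending only on $s$ and a term depending only on $t$. Shift these terms so that the minimum of the first is zero. Both are then non-negative, because $Y\ge0$. We can therefore write
$$X_{st}=a_sm_t+b_tn_s,\qquad a_s,b_t\ge0,\qquad \sum_sa_s+\sum_tb_t=1,\tag{5}$$
where the last equation follows from $y_{i0}=0$. Substituting (5) into $y_{i5}\ge0$ gives
$$b_2\ge kb_1+\tfrac n2b_0\quad\text{for a row agent},\tag{6}$$
$$na_1\ge a_2+2kna_0\quad\text{for a column agent}.\tag{7}$$

The agent's fraction of the corner is $X_{00}=a_0+b_0$. Consider a row agent who does not use the corner. She has $b_1=X_{01}$, so either $b_1=0$ or $b_1\ge1/k$. In the second case (6) gives $b_2\ge1$, contradicting (5). Thus *at most $k$ row agents have $b_1>0$.*

Now add superscripts for the agents. Summing $X^i_{0t}$ over all agents gives $m_t$, so
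$$\sum_ib_t^i=\beta m_t\quad(t=0,1,2),\qquad\text{where }\beta=1-\sum_ia_0^i.\tag{8}$$

**Case 1: a column agent uses the corner.** She has $a_0+b_0\ge1/k$, and (7) gives $a_0\le1/(2k)$. Hence $\beta\ge b_0\ge1/(2k)$, and (8) gives $\sum_ib_1^i\ge5k^2$. However, at most $4k^2+k$ agents have $b_1^i>0$, and each has $b_1^i\le1$. This is a contradiction.

**Case 2: no column agent uses the corner.** Only the at most $k$ users of the corner can have $b_0^i>0$. By (6), each of them has $b_0^i\le2/n$. Hence (8) gives
$$\sum_i\sum_tb_t^i=\beta n\le2k.$$
A column agent with $a_1=0$ has $\sum_tb_t=1$, by (7) and (5). There are therefore at most $2k$ such agents. A column agent with $a_1>0$ uses a good in $I_1\times J_0$, so there are at most $kn_1$ of those. This accounts for at most $2k^2+3k<4k^2$ column agents, again a contradiction.

**The loss.** In every allocation, some agent therefore receives less than $n\Gamma^5$. Utilities are multiples of $1/L$, so her relative loss is at least $\lambda_k:=1/(Ln\Gamma^5)$. The prime number theorem gives $L=e^{(1+o(1))k}$. The estimates for $\lambda_k$ and for $v_i(M)=n^2\Gamma^5$ follow. ∎

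Let $\varepsilon(k)$ be the infimum of all $\varepsilon$ such that every equal-share instance has a $(1-\varepsilon)$-MMS $k$-sharing allocation. Theorems 1 and 2 show that, for large $k$,
$$\frac{k}{700\ln k\,\ln\ln k}\ \le\ \ln\frac1{\varepsilon(k)}\ \le\ (6+o(1))k.$$

### 6.2 A Sharper Bound for TPS

For the benchmark used by our algorithm, the factor $\ln k$ in the exponent is necessary, up to powers of $\ln\ln k$.

**Proposition 2.** *For every sufficiently large $k$, there is an equal-share instance with identical valuations in which every $k$-sharing allocation makes some agent lose a fraction at least $\exp(-O(k(\ln\ln k)^2/\ln k))$ of her TPS.*

*Proof.* Let $\Sigma$ be the set of numbers in $[0,2]$ that are sums of unit fractions with denominators at most $k$, allowing repetition. Each such sum has at most $2k$ terms.

Call a denominator *smooth* if its prime factors are all at most $k/\ln k$. There are $O(k/\ln^2k)$ such primes, so the least common multiple of the smooth denominators is $e^{O(k/\ln k)}$. The smooth terms can therefore have only $e^{O(k/\ln k)}$ different totals.

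By Mertens' estimate, the number of other denominators is at most
$$\sum_{\substack{k/\ln k<p\le k\\ p\text{ prime}}}\frac kp\le h$$
for some integer $h=\Theta(k\ln\ln k/\ln k)$. Their multiplicities can be chosen in at most $\binom{2k+h}{h}=e^{O(h\ln\ln k)}$ ways. Thus $|\Sigma|\le\exp(O(k(\ln\ln k)^2/\ln k))$.

Since $1,2\in\Sigma$, there are consecutive elements $a<b$ of $\Sigma\cap[1,2]$ with $b-a\ge1/|\Sigma|$. Take $n$ agents and $m$ goods of value $1$, where $m/n=(a+b)/2$. Every TPS equals $m/n$, which is also the average utility in any allocation. The smallest utility belongs to $\Sigma$, so it is at most $a$. The relative loss is at least $(b-a)/(a+b)\ge1/(4|\Sigma|)$. ∎

## 7 Exact MMS

Proposition 1 gives each agent a surplus of $\sigma_i/16$ against an error of $\delta_k$. With bounded integer values, any disagreement at all is enough to cover the error.

**Theorem 3.** *Consider equal-share instances with non-negative integer values and $v_i(M)\le U$ for all $i$. If $k\ge k_0$ and $\delta_k\le1/(16U^3)$, then every such instance has an exact MMS $k$-sharing allocation. As $U\to\infty$, the least sharing limit $k^*(U)$ that guarantees exact MMS for all such instances satisfies*
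$$\left(\tfrac15-o(1)\right)\ln U\ \le\ k^*(U)\ \le\ O(\ln U\,\ln\ln U\,\ln\ln\ln U).$$

*Proof.* Run Phase 1. Every agent it serves receives at least her MMS. Suppose that Step 3 is reached, with $n'$ agents and goods $M'$.

First assume that the normalized valuations all coincide. Allocate a common MMS partition of $M'$ into $n'$ bundles, without sharing. The removed goods meet at most $n-n'$ bundles of any original MMS partition. Hence each remaining agent receives at least her original MMS.

Otherwise, for each remaining agent $i$ there is a remaining agent $j$ with a different normalized valuation. By integrality, some good $g$ satisfies
$$\left|\frac{n'v_i(g)}{v_i(M')}-\frac{n'v_j(g)}{v_j(M')}\right|\ge\frac{n'}{U^2}.$$
Also $n'\le U$, because some remaining good has $1\le v_i(g)<v_i(M')/n'$. Thus $\sigma_i\ge1/(n'U^2)\ge U^{-3}$. Proposition 1 gives every remaining agent normalized utility at least $1$. By (1), she receives at least her MMS.

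Solving $\delta_k\le1/(16U^3)$ gives the upper bound on $k^*(U)$. The lower bound follows from Theorem 2. ∎

For arbitrary real valuations, exact MMS is restored by an almost exponentially small improvement over equal-share costs.

**Corollary 1.** *Let $k\ge k_0$. If $1-c_g(\ell)\ge(1+2\delta_k)/\ell$ for all $g$ and all $2\le\ell\le k$, then every instance has an exact MMS allocation. If instead $1-c_g(\ell)\le(1+\lambda_k)/\ell$ for all such $g$ and $\ell$, then an exact MMS allocation need not exist.*

*Proof.* Run Algorithm 1. Agents served in Phase 1 receive their MMS. In Phase 2, every good has at least two users. Each utility is therefore at least $(1+2\delta_k)(1-\delta_k)\operatorname{MMS}_i\ge\operatorname{MMS}_i$.

For the second claim, use the valuations of Theorem 2. Some agent receives at most $(1+\lambda_k)(1-\lambda_k)\operatorname{MMS}_i<\operatorname{MMS}_i$. ∎

## 8 Conclusion

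For additive valuations and equal-share costs, the optimal MMS loss under $k$-sharing is $\exp(-k^{1+o(1)})$. The worst-case sharing limit is thus nearly linear in the number of digits of precision required. It is $(\ln(1/\varepsilon))^{1+o(1)}$ for a loss of $\varepsilon$, and $(\ln U)^{1+o(1)}$ for exact MMS with integer valuations of total value at most $U$.

Two questions remain. Our bounds on $\ln(1/\varepsilon(k))$ differ by a factor $O(\ln k\ln\ln k)$. By Proposition 2, a guarantee with loss $e^{-\Omega(k)}$ would have to use more about MMS than the inequality $\operatorname{MMS}\le\operatorname{TPS}$. Also, the constant $k_0$ in our proof is very large, and the optimal guarantees for small sharing limits such as $k=2$ are still unknown.

## References

[1] H. Akrami, A. Eden, M. Feldman, A. Fiat, Y. Gal-Tzur. Fair division via resource augmentation. Preprint, 2025.

[2] M. Babaioff, T. Ezra, U. Feige. On best-of-both-worlds fair-share allocations. *WINE*, 2022.

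[3] S. Barman, S. Rammohan, A. Sethia. Exact maximin share fairness via adjusted supply. Preprint, 2025.

[4] S. Bettin, G. Molteni, C. Sanna. Small values of signed harmonic sums. arXiv:1806.05402.

[5] T. F. Bloom. On a density conjecture about unit fractions. arXiv:2112.03726.

[6] E. Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. *Journal of Political Economy*, 2011.

[7] E. Budish, Y.-K. Che, F. Kojima, P. Milgrom. Designing random allocation mechanisms: Theory and applications. *American Economic Review*, 2013.

[8] E. S. Croot III. On a coloring conjecture about unit fractions. *Annals of Mathematics*, 2003.

[9] L. E. Dubins, E. H. Spanier. How to cut a cake fairly. *American Mathematical Monthly*, 1961.

[10] T. Ezra, T. Garbuz. Improved impossibility bounds for maximin share allocations. arXiv:2609.15085.

[11] U. Feige, V. Grinberg. Asymptotic inapproximability bounds for MMS allocations. arXiv:2612.06238.

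[12] U. Feige, A. Sapir, L. Tauber. A tight negative example for MMS fair allocations. *WINE*, 2021.

[13] O. Gabber, Z. Galil. Explicit constructions of linear-sized superconcentrators. *Journal of Computer and System Sciences*, 1981.

[14] A. Gambini, R. Tonon, A. Zaccagnini. Signed harmonic sums of integers with $k$ distinct prime factors. arXiv:1911.11969.

[15] X. Huang, S. Zhou. An FPTAS for 7/9-approximation to maximin share allocations. Preprint, 2025.

[16] D. Kurokawa, A. D. Procaccia, J. Wang. Fair enough: Guaranteeing approximate maximin shares. *Journal of the ACM*, 2018.

[17] Z. Lin, S. Liu, B. Tao, X. Wu, Y. Zhang. $(1-\varepsilon)$-MMS allocations. arXiv:2611.33052.

[18] Y. P. Liu, M. Sawhney. On further questions regarding unit fractions. arXiv:2404.07113.

[19] H. Salavcova, M. Černý, A. Biswas. Maximin share guarantees via limited cost-sensitive sharing. *AAMAS*, 2026. arXiv:2602.20541.

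[20] F. Sandomirskiy, E. Segal-Halevi. Efficient fair division with minimal sharing. *Operations Research*, 2022.

[21] D. B. Shmoys, É. Tardos. An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, 1993.

[22] K. J. Wong, R. Luan, A. Biswas. Possibilities and barriers in restoring maximin share fairness through cost-sensitive sharing. arXiv:2612.40088.

## Appendix A: Choosing the Numbers of Users

We prove Lemma 2. Recall that $Q=5\ln K$, $R=5\ln Q$ and $P=K/(QR)$, and that $K$ is large.

Let $\mathcal P(x)$ be the set of primes in $(x/2,x]$. By the prime number theorem, $|\mathcal P(x)|\sim x/(2\ln x)$. Hence, for large $x$,
$$\text{any set containing at least half of the primes in }\mathcal P(x)\text{ has product at least }e^{x/5}.\tag{9}$$

Choose $p\in\mathcal P(P)$, $q\in\mathcal P(Q)$ and $r\in\mathcal P(R)$ independently and uniformly, and let $\ell=pqr$. Then $K/8<\ell\le K$. The next proof uses the device of [18]: nearby integers with many common prime factors must coincide.

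**Lemma 7.** *For every real $t$ with $K/32\le|t|\le e^{P/6}$,*
$$\mathbb E\,|\cos(\pi t/\ell)|\le1-\frac1{32R^2}.$$

*Proof.* Write $\|u\|$ for the distance from $u$ to the nearest integer. Call $(p,q,r)$ *close* if $\|t/(pqr)\|<1/(2R)$. Since $|\cos\pi u|\le1-4\|u\|^2$, it suffices to show that at least a $1/32$ fraction of the triples are not close. Suppose otherwise.

Call $(p,q)$ *good* if $(p,q,r)$ is close for at least $3/4$ of the primes $r$. Call $p$ *good* if $(p,q)$ is good for at least $3/4$ of the primes $q$. By Markov's inequality, fewer than $1/8$ of the pairs are not good. A second application shows that more than half of the primes $p$ are good.

If $(p,q,r)$ is close, then some multiple of $pqr$ lies at distance less than $pq/2$ from $t$. At most one multiple of $pq$ lies that close to $t$. Thus each good pair determines a multiple $x_{pq}$ of $pq$ with $|x_{pq}-t|<pq/2$, and $x_{pq}/p$ is divisible by at least $3/4$ of the primes in $\mathcal P(R)$.

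Fix a good $p$, and let $(p,q)$ and $(p,q')$ be good. The integer $(x_{pq}-x_{pq'})/p$ has absolute value less than $Q=e^{R/5}$. It is divisible by at least half of the primes in $\mathcal P(R)$, so it is zero by (9). Let $x_p$ be the common value of these $x_{pq}$. It is divisible by $p$ and by at least $3/4$ of the primes in $\mathcal P(Q)$. It also satisfies $|x_p-t|<PQ/2=K/(2R)$.

For good $p$ and $p'$, the integer $x_p-x_{p'}$ has absolute value less than $K=e^{Q/5}$. It is divisible by at least half of the primes in $\mathcal P(Q)$, so it too is zero.

The common value $x$ of all $x_p$ is divisible by more than half of the primes in $\mathcal P(P)$. Since $|x|\le e^{P/6}+K<e^{P/5}$, (9) forces $x=0$. Then $|t|<K/(2R)<K/32$, a contradiction. ∎

*Proof of Lemma 2.* Draw $\ell_1,\dots,\ell_s$ independently from the distribution above. Put
$$w_h=\frac{a_h}{\ell_h}\le\frac8K,\qquad \varphi(t)=\prod_{h=1}^s\cos(\pi tw_h),\qquad T=\eta^{-2}\le e^{P/6}.$$
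For $K/16\le|t|\le T$, Lemma 7 applies to each number $ta_h$. By independence,
$$\mathbb E\int_{K/16\le|t|\le T}|\varphi(t)|\,dt\le2\exp\left(\frac P6-\frac s{32R^2}\right)\le\frac18.$$
The last inequality holds for large $K$, because $s=\Theta(K)$ and $P=o(K/R^2)$. With probability at least $1/2$, the integral is therefore at most $1/4$. Fix such an outcome.

Let $S$ be a uniformly random subset of $[s]$, and let $X=\sum_{h\in S}w_h-\frac12\sum_hw_h$. Then $\mathbb E\,e^{2\pi\mathrm itX}=\varphi(t)$. Consider the tent function and its Fourier transform,
$$F(x)=\frac1\eta\max\left\{0,1-\frac{|x|}\eta\right\},\qquad \widehat F(t)=\left(\frac{\sin\pi\eta t}{\pi\eta t}\right)^2\in[0,1].$$
For $|y|\le1/(2K)$, Fourier inversion gives
$$\mathbb E\,F(X-y)=\int_{\mathbb R}\widehat F(t)\,\varphi(t)\cos(2\pi ty)\,dt.$$
We split the integral into three ranges.

- For $|t|\le K/16$, all three factors are non-negative. On $[-1,1]$ they tend uniformly to $1$ as $K\to\infty$; for $\varphi$, use $\varphi(t)\ge1-\frac12\sum_h(\pi w_h)^2\ge1-32\pi^2/K$. This range contributes at least $1$.
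- The range $K/16\le|t|\le T$ contributes at most $1/4$ in absolute value.
- The range $|t|>T$ contributes at most $2/(\pi^2\eta^2T)<1/4$ in absolute value.

Hence $\mathbb E\,F(X-y)>0$, so some subset satisfies $|X-y|<\eta$. This holds for every $|y|\le1/(2K)$.

It remains to compute the list. Round each $w_h$ down to a multiple of $\eta/s$. By dynamic programming, keep one subset for each attainable rounded total; there are $O(s/\eta)$ such totals. Two subsets with the same rounded total have true sums that differ by at most $\eta$. With probability at least $1/2$, the listed sums therefore approximate every point of the required interval within $2\eta$. We check this by sorting the sums, and we redraw the $\ell_h$ if the check fails. The expected number of draws is at most two. ∎
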